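# THE EFFECT OF REPEATED NORMALIZATION ON THE RISKS OF DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that the $d\ge2$ one-dimensional margins of a density $f$ are known. A nonnegative integrable estimator $\hat f$ with positive margins is normalized to each of them in turn, for $k$ steps in all (iterative proportional fitting). We study the largest factor, over all $f$ and $\hat f$, by which this can multiply the loss $L_\alpha=\int|\hat f^{1/\alpha}-f^{1/\alpha}|^\alpha$, $\alpha\ge1$. For $\alpha=1$ we find the factor exactly. It is $2k$ for two margins and $2F_{k+2}-2$ for three, where $F_j$ is the $j$th Fibonacci number. For three or more margins the factor grows exponentially in $k$ for every $\alpha\ne2$, whereas for $\alpha=2$ it is of order $k$ and never exceeds $k+1$. For two margins it is of order $\sqrt k$ when $1<\alpha\le2$. When $\alpha>2$ we bound it between two powers of $k$.

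AMS subject classification: 62G07, 62H17.

Keywords: density estimation, known margins, iterative proportional fitting, Hellinger distance.

## §1. Motivation

An estimator $g$ of a density $f$ often fails to have properties that $f$ is known to have, and the usual repair is to rescale it. We measure the cost of the repair by the losses

$$L_\alpha(g,f)=\int|g^{1/\alpha}-f^{1/\alpha}|^\alpha,\qquad H_\alpha=L_\alpha^{1/\alpha},\qquad \alpha\ge1.$$

Here $H_\alpha$ is a metric, $L_1$ is the absolute error, and $L_2$ is the squared Hellinger distance. Rubin and Chen (1986) proved that dividing $g$ by its total mass multiplies $L_\alpha$ by at most $2^\alpha$. For $\alpha=2$ their Proposition 3 gives the factor 2. They concluded that normalization can be ignored in the search for good estimators.

Often more than the total mass is known. A copula density has uniform margins, and the margins of a survey table may be known from a census. Normalizing one margin disturbs the others, so the operation has to be repeated. This is the iterative proportional fitting of Deming and Stephan (1940), also called raking or Sinkhorn's algorithm. Safaai (2026), for example, applies a fixed number of such steps to a neural copula estimator. The argument of Rubin and Chen, applied $k$ times, gives the factor $2^{\alpha k}$. We ask whether the costs of successive normalizations really multiply.

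Let $f$ be a density on a product of $d\ge2$ $\sigma$-finite measure spaces. Write $h^{(i)}$ for the $i$th margin of a function $h$. We assume throughout that $g\ge0$ is integrable, and that all $f^{(i)}$ and $g^{(i)}$ are positive almost everywhere. Define

$$\mu_ih(x)=h(x)\,\frac{f^{(i)}(x_i)}{h^{(i)}(x_i)},\qquad g_0=g,\qquad g_j=\mu_{i_j}g_{j-1},\tag{1}$$

where $i_1,i_2,\dots$ is the sequence $1,\dots,d,1,\dots,d,\dots$. The multipliers are positive and finite almost everywhere, so every $g_j$ is well defined. We call $d$ steps a sweep. Our object is

$$\Gamma_\alpha(d,k)=\sup\frac{L_\alpha(g_k,f)}{L_\alpha(g,f)},\tag{2}$$

where the supremum is over all such spaces and all $g\ne f$. Taking $g$ with the correct margins shows that $\Gamma_\alpha\ge1$.

Much is known about the convergence of (1); see Ireland and Kullback (1968), Csiszár (1975), Rüschendorf (1995) and Pukelsheim (2014). In particular, the relative entropy of $f$ with respect to $g_k$ never increases. But this entropy may be infinite when $L_\alpha(g,f)$ is arbitrarily small, so it does not bound (2). Gietl and Reffel (2013) study continuity of the limit for a table of fixed size. Deligiannidis, De Bortoli and Doucet (2021) prove stability, uniformly in $k$, under changes of the target margins, for compact spaces and regular positive kernels.

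The closest statistical work concerns linear functionals of the fitted empirical distribution, for which fitting reduces the asymptotic variance (Bickel, Ritov and Wellner, 1991). The remainder in Albertus and Berthet (2019) is exponential in $k$. For two margins, Liu, Mehta, Pal and Harchaoui (2024) reduce it to $k^6n^{-3/2}$, up to logarithms, when the sample size $n$ is large in terms of the size of the table and its smallest marginal probability. We have found no earlier study of (2), which allows any initial estimator and any size of table.

The main result is the following. Let $N_k=2^k$ for $0\le k\le d$, and $N_k=2N_{k-1}-N_{k-d}$ for $k>d$.

> Let $d\ge2$, $k\ge1$ and $\alpha\ge1$.
>
> (a) $\Gamma_\alpha(d,k)\le N_k^\alpha$, with equality for $\alpha=1$. In particular $\Gamma_1(2,k)=2k$ and $\Gamma_1(3,k)=2F_{k+2}-2$, where $F_1=F_2=1$.
>
> (b) If $d\ge3$ and $\alpha\ne2$, then $\Gamma_\alpha(d,k)$ grows exponentially in $k$.
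>
> (c) $\Gamma_2(d,k)\le k+1$, with equality for $k\le d$. If $d\ge3$, then $\Gamma_2(d,k)$ is of order $k$.
>
> (d) If $1<\alpha\le2$, then $\Gamma_\alpha(2,k)$ is of order $\sqrt k$.

Thus, with three or more margins, the Hellinger loss is the only $L_\alpha$ whose worst-case costs add rather than multiply. Section 2 proves (a) and (b), section 3 proves (c), and section 4 proves (d).

The upper bounds hold for every sample, so they apply to risks. For instance, an estimator with Hellinger risk $r_n$ remains consistent after $k_n$ steps if $k_nr_n\to0$. With two margins it is enough that $\sqrt{k_n}\,r_n\to0$. The lower bounds use specially constructed estimators, and we do not claim that kernel estimators or histograms attain them.

## §2. A Crude Inequality, Which Is Exact for $L_1$

The function $(p^{(i)})^{1/\alpha}$ is the $\alpha$-norm of $p^{1/\alpha}$ on the slice with $x_i$ fixed. The triangle inequality on each slice therefore gives $L_\alpha(p^{(i)},q^{(i)})\le L_\alpha(p,q)$. Hence

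$$L_\alpha(h,\mu_ih)=L_\alpha(h^{(i)},f^{(i)})\le L_\alpha(h,p)\quad\text{whenever }p^{(i)}=f^{(i)}.\tag{3}$$

Taking $p=f$ gives the inequality of Rubin and Chen for one margin: $L_\alpha(\mu_ih,f)\le2^\alpha L_\alpha(h,f)$. Consequently

$$\Gamma_\alpha(d,k)\ge2^{-\alpha d}\,\Gamma_\alpha(d,dm),\qquad m=\lceil k/d\rceil,\tag{4}$$

so for orders of growth it suffices to prove lower bounds after whole sweeps.

**Proposition 1:** For $\alpha\ge1$, $H_\alpha(g_k,f)\le N_kH_\alpha(g,f)$.

**Proof:** Let $s_0=H_\alpha(g,f)$ and $s_j=H_\alpha(g_{j-1},g_j)$. We show by induction that $s_j\le(N_j-N_{j-1})s_0$ for $j\ge1$. If $j\le d$, then (3) with $p=f$ gives

$$s_j\le s_0+\dots+s_{j-1}\le N_{j-1}s_0.$$

If $j>d$, then $g_{j-d}$ has the margin which is fitted at step $j$. So (3) with $p=g_{j-d}$ gives

$$s_j\le s_{j-d+1}+\dots+s_{j-1}\le(N_{j-1}-N_{j-d})s_0.\tag{5}$$

In both cases the last coefficient equals $N_j-N_{j-1}$. Summing the $s_j$ proves the proposition, q.e.d.

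The ratio in (2) is unchanged when $f$ and $g$ are multiplied by the same constant. In examples we therefore need not give $f$ mass 1.

A *design* is a finite set of cells together with families $\mathcal B_1,\dots,\mathcal B_d$ of nonempty subsets, called blocks. The blocks within each family are disjoint, and a family may be empty. We require that every cell lie in some block, and that no two cells lie in exactly the same blocks. Let $f,g\ge0$ be functions on the cells with positive sum on each block. A step of type $i$ rescales each $B\in\mathcal B_i$ to have sum $f(B)$, and leaves the other cells alone.

**Lemma 2:** In any design, $L_\alpha(g_k,f)\le\Gamma_\alpha(d,k)L_\alpha(g,f)$. Suppose moreover that $f>0$. Put $\|z\|^\alpha=\sum|z|^\alpha f^{1-\alpha}$, and let

$$Q_iz(c)=z(c)-f(c)\,z(B)/f(B)\quad\text{for }c\in B\in\mathcal B_i,$$

with $Q_iz(c)=z(c)$ at all other cells. Then, for every $z$,

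$$\|Q_{i_k}\cdots Q_{i_1}z\|^\alpha\le\Gamma_\alpha(d,k)\,\|z\|^\alpha.\tag{6}$$

**Proof:** Form a $d$-way table whose $i$th variable has the levels $\mathcal B_i\cup\{*\}$. Place each cell at the position whose $i$th coordinate is its block in $\mathcal B_i$, or $*$ if there is none. Distinct cells get distinct positions, none of which is $(*,\dots,*)$. Put $f=g=R$ at that position, and $f=g=0$ at all unused positions.

Let $R\to\infty$. By induction on the step, the entry at $(*,\dots,*)$ remains $R+O(1)$, the multiplier of the slice $x_i=*$ tends to 1, and the other entries tend to the iterates of the design. The initial loss does not depend on $R$. This proves the first assertion.

For the second, take $g=f+tz$ with $t\downarrow0$. Then $g_k=f+tQ_{i_k}\cdots Q_{i_1}z+O(t^2)$. Since $L_\alpha(f+tz+O(t^2),f)=(t/\alpha)^\alpha\|z\|^\alpha+o(t^\alpha)$, we obtain (6), q.e.d.

**Remark:** The linearization is the one used by Liu et al. (2024). After division by the total mass, the tables in the proof have arbitrarily small loss. Also, any table becomes a piecewise constant density on $[0,1]^d$ with uniform margins if each level is given an interval whose length is its probability. So all our lower bounds hold for copula densities.

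**Proposition 3:** $\Gamma_1(d,k)=N_k$.

**Proof:** Call a word in the letters $1,\dots,d$ reduced if no two adjacent letters are equal. Take as cells the reduced words of length at most $k$, including the empty word. Let $\mathcal B_i$ consist of the pairs $\{\sigma,\sigma i\}$, where $|\sigma|<k$ and $\sigma$ does not end in $i$. This is a design, because $d\ge2$.

Put $f(\sigma)=M^{|\sigma|}$. For $\alpha=1$ the norm in (6) does not depend on $M$. As $M\to\infty$, $Q_i$ tends to the map which, in each pair $\{\sigma,\sigma i\}$, keeps $z(\sigma)$ and replaces $z(\sigma i)$ by $-z(\sigma)$.

Start from the indicator of the empty word. After $j\le k$ steps the vector has entries $0,\pm1$ and is supported on words of length at most $j$. Let $n_j$ be the size of its support. Just after a step of type $i$, exactly half the words in the support end in $i$. Their entries do not change until the next step of type $i$. That step doubles the number of words in the support which do not end in $i$. Thus $n_j=2n_{j-1}$ for $j\le d$, and $n_j=2(n_{j-1}-n_{j-d}/2)$ for $j>d$. So $n_k=N_k$, and (6) and Proposition 1 finish the proof, q.e.d.

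For $d\ge3$ we use the following design, which we call the *ladder*. Its cells are $u_n,v_n,w_n$ at levels $0\le n\le r$. Its blocks are

$$\{u_n,v_n\}\in\mathcal B_1,\qquad\{u_n,w_n\}\in\mathcal B_2,\qquad\{v_n,w_n,u_{n+1}\}\in\mathcal B_3\quad(n<r).$$

The other families are empty.

**Proposition 4:** For each $\alpha\ge1$ with $\alpha\ne2$, there is $\lambda>1$ such that $\Gamma_\alpha(d,dm)\ge\lambda^{\alpha m}$ for all $d\ge3$ and $m\ge1$.

**Proof:** On the ladder put $f(u_n)=4^n$ and $f(v_n)=f(w_n)=2\cdot4^n$. Let $\zeta=2^{1-2/\alpha}$, so that $\zeta\ne1$. Consider vectors of the form

$$(z(u_n),z(v_n),z(w_n))=(2\zeta)^n(U,-V,-W).$$

By the choice of $\zeta$, all levels contribute equally to $\|z\|^\alpha$. Away from the two ends of the ladder, $Q_i$ preserves this form. It acts on $(U,V,W)^{\mathsf T}$ by the matrix $A_i=I-c_i\ell_i$, where

$$\begin{aligned}
\ell_1&=(1,-1,0),&c_1&=\tfrac13(1,-2,0)^{\mathsf T},\\
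\ell_2&=(1,0,-1),&c_2&=\tfrac13(1,0,-2)^{\mathsf T},\\
\ell_3&=(2\zeta,-1,-1),&c_3&=\tfrac14(\zeta^{-1},-1,-1)^{\mathsf T}.
\end{aligned}$$

For $A=A_3A_2A_1$ we have $I-A=c_1\ell_1+c_2\ell_2A_1+c_3\ell_3A_2A_1$. The rows $\ell_1,\ \ell_2A_1,\ \ell_3A_2A_1$ arise from $\ell_1,\ell_2,\ell_3$ by subtracting multiples of earlier rows. Hence

$$\det(I-A)=\det(c_1,c_2,c_3)\det(\ell_1;\ell_2;\ell_3)=\frac{1-\zeta}{9\zeta}\,(2\zeta-2)<0.$$

Since $\det(tI-A)\to+\infty$ as $t\to\infty$, the matrix $A$ has a real eigenvalue $\lambda>1$. Let $(U,V,W)^{\mathsf T}$ be a corresponding real eigenvector.

Only $Q_3$ connects different levels, and it connects only adjacent ones. So after $m$ sweeps the vector equals $\lambda^mz$ at all levels $m\le n\le r-m$. Apply (6) and let $r\to\infty$, q.e.d.

Together with (4) and $N_k\le2^k$, this proves (b).

## §3. A Refined Inequality Involving $L_2$

For nonnegative integrable $p$ and $q$, let

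$$K(p,q)=\int\Big(p\log\frac pq-p+q\Big)\in[0,\infty].$$

The inequality $\log t\le t-1$ gives $K\ge L_2$. The chain rule states that $K(p,h)=K(p^{(i)},h^{(i)})+D_i(p,h)$, where $D_i\ge0$ is the $p^{(i)}$-integral of the relative entropy between the conditional densities given $x_i$. The operation $\mu_i$ does not change the conditional densities of $h$. Therefore, for every $p$,

$$K(p,\mu_ih)=K(p^{(i)},f^{(i)})+D_i(p,h)\le K(p,f)+K(p,h).\tag{7}$$

If $p^{(i)}=f^{(i)}$, then the chain rule and (3) give the familiar inequality (see Csiszár, 1975)

$$K(p,\mu_ih)+L_2(h,\mu_ih)\le K(p,h).\tag{8}$$

The classical argument applies (8) with $p=f$. We apply (7) to a function $p$ which has the wrong margins, but which is close in entropy to both $f$ and $g$.

**Proposition 5:** $L_2(g_k,f)\le(k+1)L_2(g,f)$.

**Proof:** Expanding the integrands gives, for every $p$ and $h$,

$$K(p,h)+K(p,f)=L_2(h,f)+2K(p,\sqrt{hf}).\tag{9}$$

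Take $p=\sqrt{gf}$. Then (9) with $h=g$ gives $K(p,g)+K(p,f)=L_2(g,f)$. Now use (9) with $h=g_k$, and then use (7) $k$ times:

$$L_2(g_k,f)\le K(p,g_k)+K(p,f)\le K(p,g)+(k+1)K(p,f)\le(k+1)L_2(g,f),$$

q.e.d.

**Remark:** Identity (9) is a form of the variational formula for Rényi divergence of order $1/2$; see van Erven and Harremoës (2014). The proof allows the margins to be fitted in any order, and it applies equally to overlapping margins of higher dimension.

**Proposition 6:** If $k\le d$, then $\Gamma_2(d,k)=k+1$. There is an absolute constant $c>0$ such that $\Gamma_2(d,dm)\ge cm$ for all $d\ge3$ and $m\ge1$.

**Proof:** For the first assertion take the cells $0,1,\dots,d$, and let $\mathcal B_i$ have the single block $\{0,i\}$. Let $f$ be the indicator of cell 0. Let $g(0)=0$, and $g(i)=\eta$ for $i\ge1$. The initial loss is $1+d\eta$. After $k\le d$ steps, cells $1,\dots,k$ have value 1 and cell 0 is still empty, so the loss is at least $k+1$. Let $\eta\to0$.

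For the second assertion use the ladder, with $f=2^n$ on all three cells of level $n$. Let $g=f$, except that $g(u_0)=0$. Then $L_2(g,f)=1$. Define

$$p(u_n)=0,\qquad p(v_n)=p(w_n)=2^{n+1}.$$

This function has the same block sums as $f$. Moreover $L_2(p,f)\ge2^r$ and $K(p,g)\le2^{r+2}$. Inequality (8) holds in a design, block by block.

Let $0<\eta\le1$ and $m\ge2^{r+2}/\eta^2$. By (8), in at least one of the first $m$ sweeps every step has $H_2$-length at most $\eta$. Let $h$ be the iterate at the end of that sweep. Each block had the correct sum at most two nontrivial steps earlier, so $|\sqrt{h(B)}-\sqrt{f(B)}|\le2\eta$. For a block meeting level $n$, this gives $h(B)=f(B)+O(\eta2^{n/2})$. The implied constants here and below are absolute. It follows that

$$h(u_{n+1})-2h(u_n)=h(\{v_n,w_n,u_{n+1}\})-h(\{u_n,v_n\})-h(\{u_n,w_n\})=O(\eta2^{n/2}).$$

Since $h(u_0)=0$, we get $h(u_n)=O(\eta2^n)$. Then $h(v_n)$ and $h(w_n)$ both equal $2^{n+1}(1+O(\eta))$. We can therefore fix $\eta$, independently of $r$, so that $K(p,h)\le2^r/4$.

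By (8) again, $L_2(p,g_{dm})\le K(p,g_{dm})\le2^r/4$. The triangle inequality for $H_2$ now gives $L_2(g_{dm},f)\ge2^r/4$. Choose the largest $r\ge0$ with $2^{r+2}\le\eta^2m$. If there is none, use $\Gamma_2\ge1$. In either case $\Gamma_2(d,dm)\ge\eta^2m/32$, q.e.d.

## §4. A Refined Inequality for Two Margins

Now let $d=2$, with variables $x,y$ and known margins $a(x),b(y)$. In this section $c$ and $C$ denote positive constants depending only on $\alpha$. We shall use the elementary comparison

$$c\,(p+q)\delta^\alpha\le|p^{1/\alpha}-q^{1/\alpha}|^\alpha\le C(p+q)\delta^\alpha,\qquad\delta=\frac{|p-q|}{p+q},\tag{10}$$

for numbers $p,q\ge0$, where $0/0=0$.

Write $g_j=g\,e^{\phi_j(x)+\psi_j(y)}$, where $\phi_0=\psi_0=0$, the function $\phi_j$ changes only at odd steps, and $\psi_j$ changes only at even steps. We shall show that $g_k$ is close to $g$ where $\phi_k$ and $\psi_k$ are moderate, and that little mass lies elsewhere. Testing with truncations, as we do below, is an idea borrowed from the theory of equations with integrable data (Boccardo and Gallouët, 1989).

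Let $[z]_T$ be the truncation of $z$ to $[-T,T]$. For $T>0$ define

$$\kappa(T)=\iint\max_{|t|\le2T}\{ft-g(e^t-1)\}.$$

The function $\kappa$ is nondecreasing. The expression in braces is concave in $t$ and vanishes at $t=0$, so $\kappa(T)/T$ is nonincreasing.

**Lemma 7:** For $1<\alpha\le2$ and $T\ge1$, $\kappa(T)\le CT\,L_\alpha(g,f)$. For $1<\alpha<2$,

$$\int_0^1\kappa(T)T^{\alpha-3}\,dT\le C\,L_\alpha(g,f).$$

**Proof:** Let $T\le1$ and $\delta=|f-g|/(f+g)$. For $|t|\le2$ we have $e^t-1\ge t+t^2/4$. So the integrand of $\kappa(T)$ is at most $2T|f-g|$, and also at most $(f-g)^2/g$. Considering separately the cases $g\ge f/2$ and $g<f/2$, we see that it is at most $6(f+g)\min(\delta^2,T\delta)$.

The first assertion follows from $\kappa(T)\le T\kappa(1)$, $\delta^2\le\delta^\alpha$ and (10). The second follows from (10) and

$$\int_0^1\min(\delta^2,T\delta)\,T^{\alpha-3}\,dT\le\Big(\frac1{\alpha-1}+\frac1{2-\alpha}\Big)\delta^\alpha,$$

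q.e.d.

**Lemma 8:** For every $j\ge0$, and all measurable $u(x),v(y)$ with values in $[-T,T]$,

$$\iint\{f(u+v)-g_j(e^{u+v}-1)\}\le\kappa(T).\tag{11}$$

**Proof:** For $j=0$ this follows from the definition of $\kappa$. Suppose that it holds for $j-1$, and by symmetry suppose that step $j$ fits $a$. Put

$$m(x)=\int g_{j-1}e^v\,dy\Big/\int g_{j-1}\,dy\in[e^{-T},e^T].$$

The left side of (11) equals

$$\int bv+\int a(u+1-e^um)\le\int bv-\int a\log m.$$

The last expression is the left side of (11) for $g_{j-1}$ and the pair $(-\log m,v)$. It is therefore at most $\kappa(T)$, q.e.d.

**Lemma 9:** For every $T>0$,

$$\int_{\{\phi_k<-T\}}a+\int_{\{\psi_k<-T\}}b\le\frac{4k\,\kappa(T)}{T^2}.$$

**Proof:** Let $\Lambda(z)=\int_0^{|z|}\min(s,T)\,ds$ and $G(z)=\Lambda(\min(z,0))$. Then $G$ is convex and nonincreasing, and $G'$ is 1-Lipschitz with values in $[-T,0]$. Hence

$$G(\phi+z)\le G(\phi)+G'(\phi)z+\Lambda(z).$$

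Since $G\ge T^2/2$ on $(-\infty,-T)$ and $G(0)=0$, it suffices to show that each step increases $\int aG(\phi_j)+\int bG(\psi_j)$ by at most $2\kappa(T)$.

Suppose that step $j$ fits $a$; the other case is symmetric. Write $\phi=\phi_{j-1}$, $\psi=\psi_{j-1}$ and $\rho=g_{j-1}^{(1)}/a$, so that $\phi_j=\phi-\log\rho$. Put $z=-\log\rho$ where $\rho\ge1$, and $z=1-\rho$ where $\rho<1$. Let $t=[z]_T$, so that $\Lambda(z)=tz-t^2/2$. We claim that

$$\Lambda(z)\le t-\rho(e^t-1).$$

If $\rho\ge1$, set $\tau=-t\ge0$ and $\xi=t-z\ge0$. The right side is then

$$-\tau+e^\xi(e^\tau-1)\ge\tau\xi+\tau^2/2=\Lambda(z).$$

If $\rho<1$, the right side is $tz-\rho(e^t-1-t)$. In this case $t\ge0$ and $\rho\le1-t\le e^{-t}$, so $\rho(e^t-1-t)\le t^2/2$. This proves the claim.

In both cases $1-\rho\le z\le-\log\rho$. Since $G$ is nonincreasing, we obtain

$$G(\phi_j)-G(\phi)\le G'(\phi)(1-\rho)+\{t-\rho(e^t-1)\}.\tag{12}$$

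Multiply (12) by $a$ and integrate. The term in braces contributes at most $\kappa(T)$, by Lemma 8 with $u=t$ and $v=0$.

The other term vanishes if $j=1$. If $j>1$, then $g_{j-1}$ has second margin $b$. With $\theta=G'(\phi(x))-G'(-\psi(y))$, we therefore have

$$\int aG'(\phi)(1-\rho)=\iint(f-g_{j-1})\theta.$$

Now $|\theta|\le T$, and $\theta$ lies between $0$ and $\phi+\psi$. Thus

$$g_{j-1}\theta=ge^{\phi+\psi}\theta\ge ge^\theta\theta\ge g(e^\theta-1).$$

So this term also contributes at most $\kappa(T)$, q.e.d.

**Lemma 10:** Let $0<T\le\sqrt k$ and $W_T=\{\max(|\phi_k(x)|,|\psi_k(y)|)>2T\}$. Then

$$\iint_{W_T^c}(\sqrt{g_k}-\sqrt g)^2\le2\kappa(T),\qquad\iint_{W_T}(g+g_k)\le\frac{76k\,\kappa(T)}{T^2}.$$

**Proof:** Put $u=[\phi_k/2]_T$, $v=[\psi_k/2]_T$, $\theta=u+v$ and $s=\phi_k+\psi_k$. Add (11) for $g$ and $(u,v)$ to (11) for $g_k$ and $(-u,-v)$. The terms containing $f$ cancel. Since $g=g_ke^{-s}$, the result is

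$$\iint g_k(1-e^{-\theta})(1-e^{\theta-s})\le2\kappa(T).\tag{13}$$

Truncation is odd, nondecreasing and 1-Lipschitz, so $\theta$ lies between $0$ and $s/2$. The integrand in (13) is therefore nonnegative. Outside $W_T$ we have $\theta=s/2$, and the integrand equals $(\sqrt{g_k}-\sqrt g)^2$. This proves the first inequality.

Let $V=\{\phi_k<-T\}\cup\{\psi_k<-T\}$. On $W_T\setminus V$, one of $u,v$ equals $T$ and the other is at least $-T/2$. There $s-\theta\ge\theta\ge T/2$ and $g\le g_k$. Since $1-e^{-T/2}\ge T/(2+T)$, inequality (13) gives

$$\iint_{W_T\setminus V}(g+g_k)\le4\kappa(T)(1+2/T)^2\le36k\,\kappa(T)/T^2.$$

Next let $E=\{x:\phi_k(x)<-T\}$ and $\tau=\min(T,1)$. Apply (11) with $u=-\tau1_E$ and $v=0$. Using $1-e^{-\tau}\ge\tau/2$, Lemma 9 and $1/\tau\le k/T^2$, we get

$$\int_Eg_j^{(1)}\le\frac{2\kappa(T)}\tau+2\int_Ea\le\frac{10k\,\kappa(T)}{T^2}\qquad(j=0,k).$$

The same bound holds for $\{\psi_k<-T\}$. So $V$ contributes at most $40k\,\kappa(T)/T^2$, q.e.d.

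**Proposition 11:** If $d=2$ and $1<\alpha\le2$, then $L_\alpha(g_k,f)\le C\sqrt k\,L_\alpha(g,f)$.

**Proof:** By the triangle inequality it suffices to bound $L_\alpha(g_k,g)$. For $\alpha=2$, Lemma 10 with $T=\sqrt k$ gives $L_2(g_k,g)\le78\kappa(\sqrt k)$, and Lemma 7 applies.

For $\alpha<2$, let $T_i=2^{-i}\sqrt k$, $i\ge0$. The sets $W_{T_i}$ increase with $i$, and $g_k=g$ outside their union. The set $W_{T_0}$ contributes at most $76\kappa(\sqrt k)$ to $L_\alpha(g_k,g)$. By (10), Hölder's inequality and Lemma 10, the set $W_{T_{i+1}}\setminus W_{T_i}$ contributes at most

$$C\kappa(T_i)^{\alpha/2}\Big(\frac{k\,\kappa(T_i)}{T_i^2}\Big)^{1-\alpha/2}=Ck^{1-\alpha/2}\kappa(T_i)T_i^{\alpha-2}.$$

Since $\kappa$ is nondecreasing, the sum over $i$ is at most

$$Ck^{1-\alpha/2}\int_0^{2\sqrt k}\kappa(T)T^{\alpha-3}\,dT\le Ck^{1-\alpha/2}\big(1+k^{(\alpha-1)/2}\big)L_\alpha(g,f),$$

by Lemma 7. This is at most $C\sqrt k\,L_\alpha(g,f)$, q.e.d.

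**Proposition 12:** For every $\alpha\ge1$, $\Gamma_\alpha(2,k)\ge c\max(k^{1/2},k^{\alpha/2-1})$.

**Proof:** Since $\Gamma_\alpha\ge1$, we may assume that $\ell=\lfloor\sqrt k/40\rfloor\ge2$. We use $\ell\times\ell$ tables supported on the cells $e_{2i-1}=(i,i)$ and $e_{2i}=(i,i+1)$, with indices taken cyclically. Consecutive cells form alternately a row and a column.

Put $z_j=g_k(e_j)-f(e_j)$, and let $\Delta=\sum_j|z_j+z_{j+1}|$ be the total error of the margins of $g_k$. Then

$$\big||z_j|-|z_{2\ell}|\big|\le\Delta\quad\text{for all }j.\tag{14}$$

We bound $\Delta$ by the standard entropy argument (Altschuler, Weed and Rigollet, 2017; Léger, 2021). Suppose that $f$ has mass at most $2\ell$, and that $p$ has the same margins as $f$. By (5), the quantities $L_2(g_j,g_{j+1})$, $j\ge1$, are nonincreasing. By (8), their sum is at most $K(p,g)$. The Cauchy–Schwarz inequality then gives

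$$\Delta^2=L_1(g_k,g_{k+1})^2\le8\ell\,L_2(g_k,g_{k+1})\le8\ell\,K(p,g)/k.\tag{15}$$

First let $f=1$ on all $2\ell$ cells, and let $g=f$ except that $g(e_{2\ell})=0$. Then $L_\alpha(g,f)=1$. Let $p$ be 2 on the odd cells and 0 on the even ones. We have $K(p,g)\le2\ell$, so $\Delta\le1/10$. As $|z_{2\ell}|=1$, (14) gives $|z_j|\ge9/10$ for all $j$. Hence $L_\alpha(g_k,f)\ge c\ell$, which proves the bound $ck^{1/2}$.

Next let $f(e_{2\ell})=1/\ell$, and $f=1$ on the other cells. Let $g=1+1/\ell$ on the odd cells, and $g=f$ on the even ones. Then $L_\alpha(g,f)\le\ell^{1-\alpha}$ and $K(f,g)\le1/(2\ell)$. So (15) with $p=f$ gives $\Delta\le1/(20\ell)$. Rescaling a row or a column preserves the alternating sum of logarithms, and therefore

$$\sum_j(-1)^{j+1}\log\frac{g_k(e_j)}{f(e_j)}=\ell\log(1+1/\ell)\ge\log2.$$

Suppose that $|z_{2\ell}|\le1/(20\ell)$. By (14), every $|z_j|\le1/(10\ell)$. Since $|\log(1+t)|\le2|t|$ for $|t|\le1/2$, the sum would be at most $1/10+2/5<\log2$, a contradiction. Thus the relative error at $e_{2\ell}$ exceeds $1/20$, and $L_\alpha(g_k,f)\ge c/\ell$. The ratio of losses is at least $c\ell^{\alpha-2}$, which proves the second bound, q.e.d.

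**Remark:** After division by the total mass, the first example has initial loss $1/(2\ell)$ and loss at least $c$ for all $k\ge1600\ell^2$. So fitting to convergence can destroy an arbitrarily accurate estimate, for a suitable $f$. The constraints themselves are not the cause. A nearest point to $g$ among the densities with the given margins, when one exists, costs at most $2^\alpha$ by the triangle inequality.

**Conclusion:** Let $f_n$ be an estimator which is almost surely nonnegative and integrable with positive margins. Let $f_{n,k}$ be the result of $k$ steps of (1). Then

$$E\,L_\alpha(f_{n,k},f)\le\Gamma_\alpha(d,k)\,E\,L_\alpha(f_n,f).$$

Nonrandom estimators show that no smaller factor is valid in general. For fixed $d$ and $\alpha$, the factor is as follows.

| | $d=2$ | $d\ge3$ |
|---|---|---|
| $\alpha=1$ | exactly $2k$ | exactly $N_k$ |
| $1<\alpha<2$ | order $\sqrt k$ | exponential |
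| $\alpha=2$ | order $\sqrt k$ | order $k$, at most $k+1$ |
| $\alpha>2$ | between $c\max(k^{1/2},k^{\alpha/2-1})$ and $(2k)^\alpha$ | exponential |

We have not determined the order for $d=2$ and $\alpha>2$, nor the exact exponential rates for $\alpha\ne1$.
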